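# HOW OFTEN IS SIMULTANEOUS LIFTING NEEDED? THE FACETS OF DENSE RANDOM ZERO–ONE POLYTOPES

Claude

*Autonomous unpublished manuscript*

We ask how many of the facets of a typical zero–one polytope can be reached by sequential lifting. Each point of $\{0,1\}^n$ is feasible independently with a fixed probability $p\in(0,1)$, variables may be complemented, and all results hold with probability tending to one. The answer changes at $p=\frac12$. If $p>\frac12$, almost every facet is a sequential lifting of one and the same inequality in seven variables. If $p\le\frac12$, almost no facet is a sequential lifting of a facet in a bounded number of variables. For every fixed $p$, each facet is obtained by one simultaneous step on $O(\sqrt n)$ variables followed by sequential lifting, and some facets cannot be lifted through facets without a step on $\Omega(\sqrt n)$ variables. We also determine the number of facets, asymptotically for $p>\frac12$ and within a factor $\exp(O((\ln\ln n)^2))$ otherwise.

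*Key words:* Zero–One Programming, Facets, Sequential Lifting, Simultaneous Lifting, Random Polytopes.

## 1. Introduction

We compare sequential and simultaneous lifting on the solution set of a typical 0–1 program. Let $N=\{1,\dots,n\}$, let $G_I\subseteq\{0,1\}^N$, and suppose that $G=\operatorname{conv}(G_I)$ is full dimensional. A *subcube* $Q$ is a face of $[0,1]^N$, so that some variables are free and each of the others is fixed at 0 or at 1. Given a facet $F$ of $G$, we call a subcube $Q$ of positive dimension a *seed* of $F$ if $G\cap Q$ has the dimension of $Q$ and $F\cap Q$ is a facet of $G\cap Q$. To obtain $F$ by lifting is to follow a chain of seeds

$$Q_1\subset Q_2\subset\dots\subset[0,1]^N. \tag{1}$$

The *steps* of the chain have sizes $\dim Q_1$, $\dim Q_2-\dim Q_1$, and so on. If every step after the first has size one, $F$ is a *sequential lifting* of $F\cap Q_1$. The least dimension of $Q_1$ in such a chain will be called the *order* of $F$.

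Steps of size one were studied by Padberg [16], and Wolsey [18] allowed variables to be fixed at either bound. Zemel [19] described the steps of arbitrary size for an arbitrary set $G_I$. The facets obtainable in one step correspond to the extreme points of a polyhedron PL, and his examples show that three variables introduced together can give a facet which no sequence gives. Simultaneous lifting has since been developed for knapsack and other monotone problems [1, 2, 9, 17]. We know of no work on how common its additional facets are in the general setting of [19].

The number of facets of a 0–1 polytope has been studied mainly as an extremal problem. It is $O((n-2)!)$ by [10], and Castillo and Ferroni [5] construct examples with $(n-O(\ln n))!$ facets. Bárány and Pór [3] obtained superexponential lower bounds from sparse random sets, and these were improved to $(cn)^{n/2}$ in [12, 11, 4]. Other work on random sets concerns faces of low dimension [14] and the graph of the polytope [7, 13]. None of these results gives the number or the form of the facets at constant density.

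The purpose of this paper is to find both, and to read off from them what each lifting procedure achieves. Throughout, $p\in(0,1)$ is fixed, $q=1-p$, and each point belongs to $G_I$ independently with probability $p$. For $p=\frac12$ all solution sets are equally likely. "With high probability" means with probability tending to one as $n\to\infty$. Constants may depend on $p$.

We show that, with high probability, almost all facets have order exactly seven when $p>\frac12$. Up to complementing and renumbering they are sequential liftings of

$$2(x_1+x_2+x_3+x_4)+3(x_5+x_6+x_7)\ge 6. \tag{2}$$

When $p\le\frac12$, only a vanishing proportion of the facets have order below any fixed bound. The change occurs where $q+q^2+q^3+\dots=1$. The edge expansion of the graph of $G$ also changes at $p=\frac12$ [7, 13]. That transition is tied to the existence of a feasible point all of whose neighbors are feasible, and such points play no role here.

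Section 2 shows that a facet is determined by its small coefficients. We then bound the size of the simultaneous step (Theorem 1), count the facets (Theorem 2), and derive the transition (Theorem 3). Two examples conclude the paper.

## 2. The profile of a facet

We first restate the sequential step [19, Corollary 2] in the form in which it will be used.

**Lemma 1.** *Let $Q$ be a seed of $F$, and let $Q'$ be obtained from $Q$ by freeing $x_j$. Then $Q'$ is a seed iff $Q'\setminus Q$ contains a vertex of $F$. In that case the coefficient of $x_j$ in the inequality of $F$ is an integer combination of the coefficients of the free variables of $Q$.*

**Proof.** Such a vertex raises the dimensions of both $G\cap Q$ and $F\cap Q$ by one. Without it, $F\cap Q'=F\cap Q$. For the last assertion, evaluate the equation of $F$ at this vertex and at a vertex of $F\cap Q$, and subtract. ∎

A facet is *trivial* if it is $x_j\ge0$ or $x_j\le1$. Any other facet cuts off a vertex of the cube. Write it as a $\ge$ inequality, complement the variables with negative coefficients, and scale. It becomes

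$$\sum_{j\in N}b_jx_j\ge1,\qquad b\ge0. \tag{3}$$

The vertex $v$ of the cube which has become the origin is the *apex* of the facet. Once $v$ is given, we identify a 0–1 point with the set $S\subseteq N$ of coordinates in which it differs from $v$. The *weight* of $S$ is $b(S)=\sum_{j\in S}b_j$, and $S$ is *tight* if it is feasible and has weight 1. A valid inequality (3) is a facet iff there are $n$ linearly independent tight sets.

Put
$$L=\{j\mid b_j<\tfrac12\},\qquad H=\{j\mid b_j=\tfrac12\}.$$
The indices in $L$ are *light*, and all others are *heavy*. A *profile* on $L$ is a vector $\beta\in[0,\frac12)^L$, and the profile of (3) is the restriction of $b$ to $L$. With a profile we associate the following system in $y\in\mathbf R^L$, where $S,S'\subseteq L$:

$$\begin{aligned}
y(S)&=1 &&\text{whenever }\beta(S)=1,\\
y(S)&=\tfrac12 &&\text{whenever }\beta(S)=\tfrac12,\\
y(S)&=y(S') &&\text{whenever }\beta(S)=\beta(S')<\tfrac12 .
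\end{aligned}\tag{4}$$

We call $\beta$ *rigid* if it is the only solution of (4). This property does not involve $G_I$.

**Lemma 2.** *The profile $\beta$ of a facet* (3) *is rigid, and for every heavy $j$*

$$b_j=\max\Big\{\tfrac12,\ 1-\min\{\beta(S)\mid S\subseteq L,\ S\cup\{j\}\text{ feasible}\}\Big\}, \tag{5}$$

*where $\min\emptyset=\infty$. Thus a nontrivial facet of $G$ is determined by its apex and its profile.*

**Proof.** Since $j$ is heavy and (3) is valid, $b_j$ is at least the right side of (5). Some tight set contains $j$. If it contains another heavy index, then $b_j=\frac12$. Otherwise it is $S\cup\{j\}$ with $S\subseteq L$, and $b_j=1-\beta(S)$. This proves (5).

Let $y$ solve (4). Put $y_j=\frac12$ on $H$. If $b_j>\frac12$, put $y_j=1-y(S_j)$, where $S_j$ attains the minimum in (5). A tight set $T$ has one of four forms:

- it has no heavy index;
- it has one heavy index, which is in $H$, and a light part of weight $\frac12$;
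- it has one heavy index $j\notin H$, and a light part of weight $\beta(S_j)<\frac12$;
- it has two indices in $H$, and a light part of weight $0=\beta(\emptyset)$.

In each case (4) gives $y(T)=1$. The tight sets have rank $n$, so $y=b$. ∎

For a converse we restrict the profile. Let $\beta$ be positive, and let all pairs in $L$ have weight at least $\frac12$, with equality for at most one pair $P$. Given an apex, extend $\beta$ to $N$ by (5). Then $H$ consists of the $j\notin L$ for which $\{j\}$ and all the pairs $\{i,j\}$, $i\in L$, are infeasible. Let $\mathcal B$ be a family of triples in $L$ such that $\beta$ is the only solution of

$$y(T)=1\ \ (T\in\mathcal B),\qquad y(P)=\tfrac12,\qquad y_i=y_{i'}\ \ (\beta_i=\beta_{i'}). \tag{6}$$

Here and below, conditions on $P$ are omitted if there is no such pair.

**Lemma 3.** *Under these assumptions the extension of $\beta$ is a facet of $G$, provided that:*

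(a) *every $S\subseteq L$ with $\beta(S)<1$ is infeasible;*

(b) *every member of $\mathcal B$ is feasible;*

(c) *the graph of feasible pairs on $H$ is connected and contains a triangle, and $P\cup\{h\}$ is feasible for some $h\in H$;*

(d) *whenever $i\ne i'$ and $\beta_i=\beta_{i'}$, there is $j\notin L$ such that $\{i,j\}$ and $\{i',j\}$ are feasible, while $\{j\}$ and the other pairs joining $j$ to $L$ are infeasible.*

*Condition* (d) *is unnecessary if the last group of equations in* (6) *is redundant.*

**Proof.** Validity follows from (a) for sets without a heavy index, and from (5) for the other sets. Suppose that $y(T)=1$ for every tight set $T$. By (c), $y=\frac12$ on $H$ and $y(P)=\frac12$. The two feasible pairs in (d) are tight, so $y_i=y_{i'}$. With (b) this gives (6), and hence $y=\beta$ on $L$. Every remaining $j$ lies in a tight set $\{j\}$ or $\{i,j\}$ with $i\in L$. So $y=b$, and the tight sets have rank $n$. ∎

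Let $t(\beta)$ be the number of sets $S\subseteq L$ with $|S|\ge3$ and $\beta(S)<1$. For any profile on $s$ indices, the probability of (a) at a given apex is

$$q^{\,1+s+\binom s2+t(\beta)}. \tag{7}$$

One family of profiles will serve in both Theorems 1 and 2. Let $m\ge7$ be odd. The *ladder* of length $m$ has $m+12$ indices, carrying the following labels $w$.

| Indices | Labels |
|---|---|
| $r_{-1},r_0,\dots,r_m$ (the *rungs*) | $-1,\ 0,\ \dots,\ m$ |
| $c_0,c_1,c_2$ | $-m,\ -m+1,\ -m+2$ |
| $f_1,f_2$ | $2m-1,\ 2m-2$ |
| $g_1,g_2,g_3$ | $2m-\frac32$ each |
| $e_1,e_2$ | $-4m+3,\ -4m+\frac72$ |

An index with label $w$ receives the weight

$$\frac13+\frac{w}{48m-39}. \tag{8}$$

All these weights lie in $(0,\frac12)$. The pair $P=\{e_1,e_2\}$ has weight $\frac12$ and every other pair is heavier, so sets of four or more indices have weight above 1. The sets of weight 1 are therefore the triples with label sum zero. They are

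$$\begin{gathered}
\{c_a,r_i,r_j\}\ \ (i<j,\ i+j=m-a),\qquad \{r_{-1},r_0,r_1\},\\
\{c_0,c_1,f_1\},\quad\{c_0,c_2,f_2\},\quad\{e_1,f_1,f_2\},\quad\{e_1,g_a,g_{a'}\},\quad\{e_2,f_2,g_a\}.
\end{gathered}\tag{9}$$

**Lemma 4.** *The ladder profile $\beta$ is the only solution of the equations $y(P)=\frac12$ and $y(T)=1$ for the $O(m)$ triples* (9). *Moreover $t(\beta)=\frac74m^2+O(m)$.*

**Proof.** Let $y$ be a solution and put $z=y-\frac13$, so that $z$ sums to zero on each triple (9). Write $m=2\nu+1$ and $\delta=z(c_1)-z(c_0)$.

For $-1\le i<\nu$, compare $\{c_1,r_i,r_{m-1-i}\}$ with $\{c_0,r_{i+1},r_{m-1-i}\}$. This gives $z(r_{i+1})-z(r_i)=\delta$. The triple $\{r_{-1},r_0,r_1\}$ then gives $z(r_i)=i\delta$ for $i\le\nu$. The triples $\{c_2,r_{\nu-1},r_\nu\}$, $\{c_2,r_0,r_{m-2}\}$ and $\{c_0,r_2,r_{m-2}\}$ show in turn that $z=\delta w$ at $c_2$, $r_{m-2}$ and $c_0$. The same equality now follows at $c_1$, at the remaining rungs, at $f_1,f_2,e_1$, at the three $g_a$, and at $e_2$. Finally $y(P)=\frac12$ gives $\delta=1/(48m-39)$.

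The number $t(\beta)$ counts the triples with negative label sum. No such triple has three rungs, and $O(m)$ of them have at most one. Among those with two rungs, each $e_a$ accounts for $\frac12m^2+O(m)$, each $c_a$ for $\frac14m^2+O(m)$, and the other indices for none. ∎

## 3. The size of the simultaneous step

With high probability,

$$G\cap Q\text{ has the dimension of }Q\text{ for every subcube with }\dim Q\ge n^{1/3}. \tag{10}$$

Indeed, it suffices that in each free direction some edge of $Q$ have two feasible ends. There are $3^n$ subcubes, and one of dimension $d$ fails this test with probability at most $n(1-p^2)^{2^{d-1}}$. In particular we may assume from now on that $G$ is full dimensional.

**Theorem 1.** *Let $p\in(0,1)$ be fixed. There are constants $c,C>0$ such that, with high probability:*

(a) *every facet of $G$ has order at most $C\sqrt n$;*

(b) *$G$ has a facet for which every chain* (1) *contains a step of size at least $c\sqrt n$.*

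**Proof.** (a) For trivial facets this follows from (10). Let $\alpha=\lceil C_0\sqrt n\rceil$, with $C_0$ so large that $2^nn^\alpha q^{\binom\alpha2}\to0$. Then, with high probability, at every apex every set of $\alpha$ indices contains a feasible pair.

Consider a facet (3). We have $|L|<\alpha$. Join two indices of $H$ if some tight set contains both. A feasible pair in $H$ is tight, so the resulting graph has no stable set of size $\alpha$.

Each component contains either an odd cycle or an index which is the only heavy member of some tight set. Otherwise the $\pm1$ vector of its bipartition would be orthogonal to all the tight sets. (This is the familiar argument for fractional vertex packings [15].) As the *root* of the component take such an index, or else a shortest odd cycle, which is induced.

We enlarge the roots by the device of Duchet and Meyniel [8]. Start with the union $D$ of the roots and a stable set $I\subseteq D$ with $|D|\le3|I|$. As long as some vertex is at distance two from $D$, add it to $I$, and add to $D$ an intermediate vertex followed by the vertex itself. At the end $|D|\le3|I|<3\alpha$, and every vertex of $H\setminus D$ has a neighbor in $D$.

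Now assign a tight set $T_j\subseteq L\cup D\cup\{j\}$ to each heavy $j$, as follows.

- On a root cycle, use one tight set for each edge of the cycle.
- If $j$ is itself a root, or $b_j>\frac12$, use a tight set whose only heavy member is $j$.
- For any other $j\in D$, use a tight set joining $j$ to an earlier member of $D$.
- For $j\in H\setminus D$, use a tight set joining $j$ to $D$.

On the heavy columns these sets form a block triangular matrix. Its diagonal blocks are 1's and incidence matrices of odd cycles, so the sets are linearly independent. Complete them to a basis by $|L|$ further tight sets, which contain at most $2|L|$ heavy indices.

Let $N'$ be a set of $6\alpha$ indices containing $L$, $D$ and these heavy indices. Then $|N'|$ members of the basis lie in $N'$. By (10), fixing the other variables at 0 gives a seed. By Lemma 1 and the sets $T_j$, the other variables can be introduced one at a time.

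(b) Let $m=\varepsilon\sqrt n+O(1)$ be odd. Place a ladder of length $m$ on a fixed set $L$, and fix three further indices $h_1,h_2,h_3$. At a given apex consider the event that $H=\{h_1,h_2,h_3\}$ and that conditions (a)–(c) of Lemma 3 hold, with $\mathcal B$ given by (9).

This event occurs if $O(m^2)$ specified sets have specified states, and if for every other $j\notin L$ one of the sets $\{j\}$, $\{i,j\}$ $(i\in L)$ is feasible. Its probability is thus at least $e^{-O(m^2)}(1-nq^{m+13})$, which exceeds $2^{-n/2}$ when $\varepsilon$ is small. It depends only on the points within distance 3 of the apex. There are at least $2^n/(n+1)^6$ apexes at mutual distance at least 7, and their events are independent. So with high probability one of the events occurs, and Lemmas 3 and 4 give a facet $F$ of the form (3).

We claim that no seed of $F$ has between 4 and $m/5$ free rungs. Suppose that $Q$ is such a seed. The tight sets are the triples (9), the pairs in $H$, some sets $P\cup\{h_a\}$, and some sets $\{j\}$ and $\{i,j\}$ with $i\in L$ and $b_j>\frac12$. Since $Q$ contains one of them, at most three variables are fixed at 1. There are $m/4-O(1)$ disjoint pairs $\{r_{\kappa+1},r_{\kappa+2}\}$ with $1\le\kappa\le m/2-2$. For large $m$, therefore, both members of one such pair are fixed at 0.

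Using this $\kappa$, define

$$\varphi(r_i)=\begin{cases}0,&i\le\kappa,\\ \frac12,&\kappa<i<m-\kappa-2,\\ 1,&i\ge m-\kappa-2,\end{cases}
\qquad\varphi(c_a)=-1,\quad\varphi(f_a)=\varphi(g_a)=2,\quad\varphi(e_a)=-4.$$

Then $\varphi$ sums to zero on every triple (9) which lies in $Q$. This needs checking only for $\{c_a,r_i,r_j\}$ with $i<j$. If $i\le\kappa$, then $j\ge m-\kappa-2$. Otherwise $i\ge\kappa+3$, and then $j\le m-\kappa-3$. In both cases $\varphi(r_i)+\varphi(r_j)=1$.

Put $b'=\frac13+\varphi/48$ on $L$, so that $b'(P)=\frac12$. For heavy $j$ put $b'_j=b_j$ if $b_j\in\{\frac12,1\}$, and $b'_j=1-b'_i$ if $b_j=1-b_i$ with $i\in L$. This is consistent, since only the $g_a$ share a weight. Now $b'(T)=1$ for every tight set $T$ in $Q$.

These sets span a hyperplane of $Q$, so $b'$ is a multiple of $b$ on the free variables. The multiple is nonzero because $b'>0$. But among four free rungs there are two with equal values of $b'$ and different values of $b$, a contradiction.

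Hence every chain (1) has a step which introduces more than $m/5-3$ rungs. ∎

**Remark.** For the seed constructed in (a), the set $T_j$ forces the coefficient of $x_j$ to be at least $b_j$ in every valid lifting. So PL has just one extreme point. With high probability, therefore, every nontrivial facet of $G$ is the *only* facet lifted from some facet in $O(\sqrt n)$ variables.

## 4. The number of facets

Call a profile, or a nontrivial facet, *plain* if all its light coefficients equal $\frac13$. By (5), the coefficients of a plain facet lie in $\{\frac13,\frac12,\frac23,1\}$. Put

$$u_s=2^n\binom ns q^{\,1+s+\binom s2},\qquad U=\sum_{s=0}^nu_s,\qquad\lambda=\frac qp,\qquad\theta=\frac{\ln p}{\ln q}-1 .$$

Thus $\lambda=q^{-\theta}$, and $\theta$ has the sign of $\frac12-p$.

The ratio $u_s/u_{s-1}=(n-s+1)q^s/s$ is multiplied by at most $q$ when $s$ increases by one. Let $s_0$ be the last $s$ for which it is at least 1. Then

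$$s_0=\Theta(\ln n),\qquad nq^{s_0}=\Theta(\ln n),\qquad u_{s_0\pm i}\le q^{i(i-1)/2}\,u_{s_0}. \tag{11}$$

It follows that $U=\Theta(u_{s_0})$, that $\lambda^{s_0}=\Theta((n/\ln n)^\theta)$, and that

$$U=2^n\exp\Big(\frac{(\ln n-\ln\ln n)^2}{2\ln(1/q)}+O(\ln n)\Big).$$

Since $\ln^2(s+2)$ has bounded increments, (11) also gives, for fixed $\mu,C>0$,

$$\sum_su_s\,\mu^se^{C\ln^2(s+2)}\le U\mu^{s_0}e^{O((\ln\ln n)^2)}. \tag{12}$$

To count the other facets we single out the lightest part of a profile. Number its indices so that $\beta_1\le\dots\le\beta_s$, breaking ties by a fixed rule. Let $k$ be the least index with $k\ge3$ and

$$\beta_1+\beta_{k-1}+\beta_k\ge1, \tag{13}$$

and let $k=s$ if there is none. The *kernel* of $\beta$ is $K=\{1,\dots,k\}$.

**Lemma 5.** (a) *The sum of $q^{t(\beta)}$ over the rigid, non-plain profiles on a given set of $s$ indices is at most $\lambda^se^{C\ln^2(s+2)}$, for a constant $C$.*

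(b) *Fix $R\ge1$. If the sum is restricted to the profiles taking at most $R$ values outside their kernel, then $\lambda$ can be replaced by a constant $\mu<\lambda$, with $\mu$ and $C$ depending on $R$.*

**Proof.** There are finitely many rigid profiles for each $s$, so we may assume $s\ge3$. Let $\beta$ be rigid and not plain. Put $\gamma=\beta_k$ and $\mathcal S=\{S\subseteq K\mid|S|\ge2\}$. In Steps 1 and 2 we suppose $k<s$. Then (13) holds, so $\beta_1>0$, $\gamma\ge\frac13$ and $\beta_1+\beta_{k-1}>\frac12$. We obtain two facts.

(i) A set with at least two members and weight at most $\frac12$ belongs to $\mathcal S$.

(ii) If $\beta(T)=1$, $i\in T$ and $\beta_i>\gamma$, then $T\setminus\{i\}\in\mathcal S$. Indeed $|T|\ge3$, and a second member outside $K$ would give $\beta(T)>\beta_1+2\gamma\ge1$.

*Step 1: the values outside the kernel.* Let $V_1$ consist of $\gamma$ and of those numbers $1-\beta(S)$, $S\in\mathcal S$, which lie in $(\gamma,\frac12)$. Let $V_2$ consist of those numbers $\beta(S)$, $S\in\mathcal S$, which lie in $(\gamma,\frac12)\setminus V_1$. The set $V=V_1\cup V_2$ depends only on the restriction $\beta_K$.

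Every value taken outside $K$ lies in $V$. For suppose that a value $\xi>\gamma$ is taken and is not in $V$. By (i) and (ii), an index of weight $\xi$ occurs in (4) only in equations $y_i=y_{i'}$ between two such indices. All these coordinates can be changed by a common amount, contrary to rigidity.

*Step 2: the contribution of one index.* Put $\rho(\xi)=|\{S\in\mathcal S\mid\beta(S)+\xi<1\}|$. Then

$$t(\beta)\ge t(\beta_K)+\sum_{i\notin K}\rho(\beta_i). \tag{14}$$

Let $\mathcal J=\{S\in\mathcal S\mid\beta(S)\le\frac12\}$ and $J=|\mathcal J|$. We have $\rho\ge J$ on $V$. Moreover $\rho$ is one-to-one on $V_1$. Indeed, if $\xi>\xi'$ in $V_1$, then $\xi=1-\beta(S)$ for some $S\in\mathcal S$, and this $S$ is counted for $\xi'$ but not for $\xi$.

Clearly $|V_2|\le J$. We claim that $|V_2|\le J-1$, and in particular that $J\ge1$. Suppose instead that $|V_2|=J$. Then the members of $\mathcal J$ have distinct weights, all in $V_2$, and by (i) no set has weight $\frac12$.

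Every set $T$ of weight 1 is then a triple. To see this, suppose $|T|\ge4$. Its two lightest members form a set $S\in\mathcal J$, so $\beta(S)\in V_2$. If $T\subseteq K$, then $\beta(S)=1-\beta(T\setminus S)\in V_1$, which is impossible. If $T\not\subseteq K$, then $\beta(T)\ge\beta(S)+\gamma+\beta_1>2\gamma+\beta_1\ge1$, which is impossible too.

Define $y_i=|S|/3$ if $\beta_i=\beta(S)$ with $S\in\mathcal J$, and $y_i=\frac13$ otherwise. Indices of the first kind lie outside $K$. By (ii) they belong to no set of weight 1, since their weights are not in $V_1$. So $y$ satisfies the first group of equations in (4). The second group is empty. A nontrivial equation of the third group compares two singletons, or a singleton and a member of $\mathcal J$, and $y$ satisfies it by definition.

Rigidity gives $y=\beta$. Since $\beta<\frac12$, there are no indices of the first kind, and $\beta$ is plain. This contradiction proves the claim.

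We conclude that

$$\sum_{\xi\in V}q^{\rho(\xi)}\le q^J\Big(\frac1p+J-1\Big)=\lambda q^{J-1}\big(1+(J-1)p\big)\le\lambda(1-p^2)^{J-1}\le\lambda. \tag{15}$$

If $J=1$, then $V=V_1$, and any $R$ terms of the sum add up to at most $q+\dots+q^R$. So in all cases any $R$ terms add up to at most
$$\mu=\lambda\max\{1-q^R,\ 1-p^2\}.$$

*Step 3: the number of kernels.* We now allow $k=s$. Fix $k$ and $t=t(\beta_K)$. By the choice of $k$, all triples $\{1,i,i'\}$ with $1<i<i'<k$ have weight below 1. Hence $t\ge\binom{k-2}2$. The family $\mathcal T=\{S\subseteq K\mid\beta(S)<1\}$ has $\tau=1+k+\binom k2+t$ members.

As observed by Chow [6], $\mathcal T$ is determined by $\tau$ and by the number of its members containing each index. Indeed, these numbers determine its total weight, and $\mathcal T$ is the unique family of $\tau$ subsets of $K$ with least total weight. So there are at most $(\tau+1)^k$ possibilities for $\mathcal T$. A subset of $K$ of weight at most 1 is a member of $\mathcal T$ with at most one index added.

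In (4), replace each $y_i$ with $i\notin K$ by an expression $y_k$, $1-y(S)$ or $y(S)$, $S\in\mathcal T$, whose value at $\beta_K$ is $\beta_i$. Step 1 makes this possible. The new system has $\beta_K$ as its only solution. Each equation has received at most three replacements, because indices outside $K$ have weight at least $\frac13$. Given $\mathcal T$, the equations therefore come from a list of size $\tau^{O(1)}$. Some $k$ of them determine $\beta_K$, so there are $\tau^{O(k)}$ possibilities for $\beta_K$.

*Step 4: summation.* The ordered kernel can be placed in at most $s^k$ ways. By (14) and (15), the sum in (a) is at most

$$\sum_{k=3}^ss^k\sum_{t\ge\binom{k-2}2}\tau^{O(k)}q^t\lambda^{s-k}.$$

Here $k\le3+\sqrt{2t}$ and $\tau=O(t+1)$, so $\tau^{O(k)}\lambda^{-k}=O(q^{-t/2})$. The sum is thus

$$O\Big(\lambda^s\sum_{k\ge3}s^kq^{(k-2)(k-3)/4}\Big)\le\lambda^se^{O(\ln^2s)}.$$

For (b), first choose at most $R$ values from $V$, in at most $(2\tau+2)^R$ ways. The same calculation then applies with $\mu$ in place of $\lambda$. ∎

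**Theorem 2.** *Let $p\in(0,1)$ be fixed. There are constants $c,C>0$ such that, with high probability, $G$ has $(1+o(1))U$ plain facets, and the number of its other nontrivial facets lies between*

$$U\,n^\theta e^{c(\ln\ln n)^2}\quad\text{and}\quad U\,n^\theta e^{C(\ln\ln n)^2}.$$

**Proof.** By Lemma 2, (7), Lemma 5(a) and (12), the expected number of non-plain nontrivial facets is at most $Un^\theta e^{O((\ln\ln n)^2)}$. Markov's inequality gives the upper bound. The other assertions rest on two observations.

First, let $|s-s_0|\le\sqrt{\ln\ln n}$, and fix an apex and a profile on $s$ indices as in Lemma 3. Then conditions (c) and (d) hold with probability $1-o(1)$, uniformly, and independently of the states of the subsets of $L$. Indeed $nq^s\ge\sqrt{\ln n}$ by (11), so (d) fails with probability at most $s^2\exp(-(n-s)p^2q^s)=o(1)$. The size of $H$ is binomial with mean $(n-s)q^{s+1}\to\infty$. Given $H$, the sets occurring in (c) are independently feasible with probability $p$, so (c) also holds with probability $1-o(1)$.

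Second, let $X=\sum_vX_v$, where $0\le X_v\le M=e^{O(\ln^2n)}$ and $X_v$ depends only on the points within distance 4 of $v$. Terms at distance more than 8 are independent, so $\operatorname{Var}X\le(n+1)^8M\,\mathbf EX$. If $\mathbf EX\ge2^n$, Chebyshev's inequality gives $X=(1+o(1))\mathbf EX$ with high probability.

All coefficients in the constructions below are positive, so different apexes or profiles give different facets.

*Plain facets.* Take $\beta=\frac13$ on $L$. Call the pair $(v,L)$ *good* if $\big||L|-s_0\big|\le\sqrt{\ln\ln n}$, conditions (a), (c), (d) of Lemma 3 hold at $v$, and some four-element set $A\subseteq L$ is feasible together with its four triples. With these triples as $\mathcal B$, a good pair gives a plain facet.

A suitable $A$ exists with probability $1-o(1)$, independently of (a), as one sees by trying disjoint four-element sets. The expected number of pairs $(v,L)$ satisfying (a) is $U$. By (11) and the first observation, good pairs contribute $(1-o(1))U$ to it. With high probability, therefore, there are $(1+o(1))U$ good pairs, by the second observation. By Markov's inequality only $o(U)$ other pairs satisfy (a). Every plain facet comes from a pair satisfying (a), which proves the first assertion.

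*Other facets.* Let $s=s_0$, and let $m$ be the largest odd integer with $q^{-2m}\le s$. Thus $m=\Theta(\ln\ln n)$. In the ladder of length $m$, consider the $\ell=2m+10$ pairs formed by $e_1$ or $e_2$ with a rung or with some $c_a$. Their label sums are distinct, since they are integers for $e_1$ and not for $e_2$. List them as
$$-5m+3\le\pi_1<\dots<\pi_\ell\le-3m+\tfrac72 .$$
The pair $P$ has a smaller label sum, and every other pair has label sum at least $-2m+1$.

Place the ladder anywhere in a set $L$ of size $s$. Give each remaining index of $L$ any one of the labels $-\pi_1,\dots,-\pi_\ell$, and define the weights by (8). The new weights exceed those of the ladder and are below $\frac12$, so $P$ is still the only pair of weight at most $\frac12$. A triple with two or more new indices has positive label sum. An index labeled $-\pi_i$ therefore lies in exactly $i$ triples of weight below 1, and it adds exactly $i$ to $t(\beta)$.

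Let $\mathcal B$ consist of (9) and, for each new label in use, one triple of weight 1 containing an index with that label. Then $|\mathcal B|=O(m)$, and by Lemma 4 the system (6) determines $\beta$.

The ladder can be placed in at least $(s/2)^m$ essentially different ways. Summing over $v$, $L$ and these profiles, the expected number of cases in which (a)–(d) of Lemma 3 hold is at least

$$(1-o(1))\,u_s\,(s/2)^m\,p^{O(m)}\,q^{7m^2/4+O(m)}\,(q+q^2+\dots+q^\ell)^{s-m-12}.$$

Here $s^m\ge q^{-2m^2}$. Also $q+\dots+q^\ell=\lambda(1-q^\ell)$, and $q^\ell\le1/s$ by the choice of $m$. So the expectation is at least

$$u_s\,\lambda^s\,q^{-m^2/4}\,e^{-O(m)}\ \ge\ U\,n^\theta e^{2c(\ln\ln n)^2}$$

for some $c>0$. The second observation completes the proof. ∎

In particular, all but a vanishing proportion of the $2^{2^n}$ solution sets have a convex hull with
$$2^{\,n+\frac12(\log_2n-\log_2\log_2n)^2+O(\log n)}$$
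facets.

## 5. The reach of the sequential procedure

The transition now follows by locating the facets of small order among those counted in Theorem 2.

**Theorem 3.** *Let $p\in(0,1)$ and $d\ge7$ be fixed. With high probability the following holds.*

(a) *If $p>\frac12$, a proportion $1-o(1)$ of the facets of $G$ have order exactly 7 and are, up to complementing and renumbering, sequential liftings of* (2).

(b) *If $p=\frac12$, the proportion of facets of order at most $d$ is $\exp(-\Theta((\ln\ln n)^2))$.*

(c) *If $p<\frac12$, the proportion of facets of order at most $d$ is at most $n^{-\eta}$, for some $\eta=\eta(p,d)>0$.*

**Proof.** Consider the facet given by a good pair $(v,L)$. Free the four variables of $A$ and those of a triangle in $H$, and fix the rest at 0. This subcube contains seven independent tight sets, and it contains the feasible set $A$, which is not tight. So it is a seed, and on it the facet reads (2).

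The other variables can be introduced one at a time by Lemma 1. Fix $i_0\in A$. For each $i\in L\setminus A$ take the index $j$ which condition (d) provides for $i_0$ and $i$, and introduce first $j$ and then $i$. Next introduce the rest of $H$ along a spanning tree, and finally the remaining heavy indices. Thus the order is at most 7.

To see that it is not smaller, multiply (3) by 6. The coefficients now lie in $\{2,3,4,6\}$, and both 2 and 3 occur. Let $Q$ be the first seed of a sequential lifting. By Lemma 1 the coefficients of its free variables have greatest common divisor 1. So one of them is 3, and another is 2 or 4.

Since no coefficient vanishes, no free variable is constant on $F\cap Q$. Each therefore lies in a tight set in $Q$. By parity, a tight set which meets $H$ is a pair in $H$. Hence $Q$ contains two disjoint tight sets, and all its fixed variables are 0.

The tight sets in $Q$ must then have full rank on each of three separate groups of free variables: those with coefficient 3, those with coefficient 2 or 4, and those with coefficient 6. The first group is nonempty and its tight sets are pairs, so it has at least three members. The second is nonempty and its tight sets have the patterns $2+2+2$ and $2+4$. On one, two or three variables there are fewer such sets than variables, so this group has at least four members. The order is therefore exactly 7.

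Next consider any nontrivial facet of order at most $d$. There are finitely many 0–1 polytopes in dimension at most $d$. So the facet can be scaled to have, on the free variables of its first seed, integer coefficients of absolute value at most some $R=R(d)$. By Lemma 1 all its coefficients are then integers, and so is its right side. In the form (3), the $b_j$ are thus multiples of $1/a_0$ for some positive integer $a_0$, and the smallest is at most $R/a_0$.

If the profile has indices outside its kernel, (13) shows that their weights lie in
$$\Big[\frac12-\frac R{2a_0},\ \frac12\Big).$$
They therefore take at most $R$ values. By Lemma 5(b), (7) and (12), the expected number of non-plain nontrivial facets of order at most $d$ is at most $U\mu^{s_0}e^{O((\ln\ln n)^2)}$. Since $\mu<\lambda$ and $s_0=\Theta(\ln n)$, with high probability there are at most $Un^{\theta-\eta'}$ of them, for some $\eta'>0$.

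There are at most $2n$ trivial facets. So the number of facets of order at most $d$ lies between
$$(1-o(1))U\quad\text{and}\quad(1+o(1))U+Un^{\theta-\eta'},$$
and the lower bound is supplied by the good pairs. By Theorem 2 the number of all facets is
$$(1+o(1))U+Un^\theta e^{\Theta((\ln\ln n)^2)}.$$
The cases $\theta<0$, $\theta=0$ and $\theta>0$ give (a), (b) and (c). ∎

**Remark.** Theorem 3 concerns one step of bounded size followed by sequential lifting. By Theorem 1(b), repeated steps of bounded size do not reach every facet. We have not determined whether they reach most facets when $p\le\frac12$.

## 6. Examples

**Example 1.** Let $G_I$ be the set of 0–1 solutions of (2). When $x_5=x_6=x_7=0$, the inequality $2(x_1+x_2+x_3+x_4)\ge6$ is a facet. Its valid liftings are given by

$$b_5,\ b_6,\ b_7\ge2,\qquad b_5+b_6\ge6,\qquad b_5+b_7\ge6,\qquad b_6+b_7\ge6 .$$

The extreme points $(2,4,4)$, $(4,2,4)$ and $(4,4,2)$ are the sequential liftings. The fourth extreme point, $(3,3,3)$, gives (2). It comes from the same triangle of constraints as Example 2 of [19]. By Theorem 3(a), this triangle is present in almost every facet when $p>\frac12$.

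**Example 2.** Take the ladder with $m=7$, and scale the right side of (3) to 594. The coefficients are

| $e_1,e_2$ | $c_0,c_1,c_2$ | rungs | $f_1,f_2$ | $g_1,g_2,g_3$ |
|---|---|---|---|---|
| $148,\ 149$ | $184,\ 186,\ 188$ | $196,\ 198,\ \dots,\ 212$ | $224,\ 222$ | $223$ each |

A further light variable may receive any of the 24 coefficients
$$262,\ 261,\ \dots,\ 257,\qquad250,\ 249,\ \dots,\ 233 .$$
The first choice cuts off one triple, since $148+149+262<594$. The second cuts off two, the new one coming from $148+184+261<594$. Each later choice cuts off one more.

The variable therefore contributes the factor $q+q^2+\dots+q^{24}$ to the sum in Lemma 5, whereas a light variable of a plain facet contributes the factor 1. For $p=0.4$ the factor is about $1.5$, and for $p=0.6$ it is about $0.67$. For $p=\frac12$ it is $1-2^{-24}$, just below 1. This is why the length of the ladder must grow with $n$ to settle the uniform case.
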